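# Limits of Randomized Subspace Acceleration with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized-subspace Nesterov method of Omiya, Poirion and Takeda minimizes a $\mu$-strongly convex, matrix-smooth function on $\mathbb R^d$ with $O(d\sqrt{M_1/\mu}\,\log(1/\epsilon))$ directional derivatives. Here $M_p$ is the power mean of order $p$ of the eigenvalues of the smoothness matrix. We determine how far the order $p=1$ can be lowered by methods that combine i.i.d. one-dimensional Haar or Gaussian sketched gradients with constant coefficients and arbitrary memory. The threshold is $p=2/3$.

A fractional-momentum method with polylogarithmically many sequences attains $p=2/3$ up to logarithms, without knowing any eigenvector. A non-quadratic construction shows that no constant-coefficient method attains $p<2/3$ on all spectra, and that no nonnegative retuning of the three-sequence scheme attains $p<1$. For power-law spectra with condition number $\kappa$, the optimal oracle factors are $\tilde\Theta(d+d^{1/2}\sqrt\kappa)$ for these three-sequence schemes and $\tilde\Theta(d+d^{1/4}\sqrt\kappa)$ for arbitrary memory. The lower bounds concern mean-square linear convergence of the query points with a polynomially bounded prefactor.

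## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is $\mu$-strongly convex, its curvature is bounded by a matrix $\mathbb L$, and each oracle call returns one directional derivative. Let $x^\star$ be the minimizer and let $L=\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb L$. Set
$$\kappa=\frac L\mu,\qquad M_p=\Big(\frac1d\sum_{i=1}^d\lambda_i^p\Big)^{1/p}.$$

**Acceleration under matrix smoothness.** Several known oracle bounds have the form $d\sqrt{M_p/\mu}\,\log(1/\epsilon)$. Nesterov's accelerated gradient method (NAG) [2] has $p=\infty$. The method RS-NAG-SC of Omiya, Poirion and Takeda [1] reaches $p=1$ with three sequences, constant coefficients and one fresh random direction per step. If an eigenbasis of $\mathbb L$ is known, accelerated coordinate descent with non-uniform sampling [3] reaches $p=1/2$.

**Limitations of existing results.** The analysis in [1] does not say whether $p=1$ is forced by the sketch distribution, by the parameter choice, or by the use of only three sequences. Work on quadratics suggests room for improvement. Yue et al. [4] report $p=1/2$ for quadratics, and Yarotsky [5] accelerates stochastic least squares with long memory. Neither analysis covers the function class of [1].

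**Table 1.** Oracle calls per constant-factor error reduction, up to logarithms. The lower bounds assume $\mathbb L\succeq6\mu I$, with $\kappa$ and the prefactor polynomial in $d$. The mean $\bar M_p$ is $M_p$ after clipping the $O(\log d)$ largest eigenvalues; see (4).

| Method | General spectrum | Power-law spectrum |
|---|---|---|
| NAG [2] | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
| RS-NAG-SC [1] | $d\sqrt{M_1/\mu}$ | $d+d^{1/2}\sqrt\kappa$ |
| **Lower bound, three sequences** | $d\sqrt{\bar M_1/\mu}$ | $d+d^{1/2}\sqrt\kappa$ |
| **RS-FM (this work)** | $d\sqrt{M_{2/3}/\mu}$ | $d+d^{1/4}\sqrt\kappa$ |
| **Lower bound, monotone memory** | $d\sqrt{\bar M_{2/3}/\mu}$ | $d+d^{1/4}\sqrt\kappa$ |
| **Lower bound, arbitrary memory** | $d+d^{3/4}\sqrt{\bar M_1/\mu}$ | $d+d^{1/4}\sqrt\kappa$ |

**Our approach and contributions.** We ask:

> *How much faster than RS-NAG-SC can a method be if it uses the same sketches and constant coefficients, but any number of sequences?*

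The answer is a factor of at most $d^{1/4}$, up to logarithms and under the conditions of Table 1. This factor is attained.

- **Tightness for three sequences.** No nonnegative retuning improves the bound of [1], apart from logarithms and the clipping (Theorem 3.1(iii)).
- **A faster method.** Randomized-subspace fractional momentum (RS-FM) replaces $M_1$ by $M_{2/3}$, up to logarithms, on the whole strongly convex class of [1] (Theorem 4.1).
- **Lower bounds for unlimited memory.** RS-FM is optimal among methods with nonnegative, nonincreasing memory weights, up to logarithms and the clipping. On every power-law spectrum it is optimal up to logarithms even among methods with signed weights (Theorem 3.1 and Corollary 5.1).
- **A separation from quadratics.** The $d^{1/4}$ barrier fails on quadratics, so a non-quadratic example is necessary (Proposition 5.2).

**Scope.** The lower bounds are for a class of methods. They do not cover time-varying or adaptive coefficients, reused sketches, or sketch dimension $r>1$.

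**Notation.** The letters $c,C,d_0$ denote positive absolute constants. The relations $\lesssim,\asymp$ hide such constants, and $\tilde\Theta$ also hides powers of $\log d$. Superscripts index coordinates in an eigenbasis of $\mathbb L$.

## 2 Preliminaries

### 2.1 Problem setting and sketches

**Assumption 2.1 (Function class).** The objective belongs to $\mathcal F(\mu,\mathbb L)$. That is, it is differentiable and, for all $x,y$,
$$\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12(y-x)^\top\mathbb L(y-x).$$

**Assumption 2.2 (Sketches).** The vectors $u_0,u_1,\dots$ are i.i.d., either standard Gaussian or uniform on the sphere of radius $\sqrt d$, with $d\ge2$.

These are the Gaussian and Haar sketches with $r=1$, the sketch dimension recommended in [1]. At the query point $y_t$, write
$$g_t=\nabla f(y_t),\qquad G_t=u_tu_t^\top g_t,\qquad \xi_t=G_t-g_t.$$
Let $\mathbb E_t$ denote expectation given $u_0,\dots,u_{t-1}$. For a unit vector $e$, the moment $\mathbb E\langle u,e\rangle^2\langle u,g\rangle^2$ equals $\|g\|^2+2\langle e,g\rangle^2$ for the Gaussian sketch, and $d/(d+2)$ times this for the Haar sketch. Hence
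$$\mathbb E_t\xi_t=0,\qquad \tfrac12\|g_t\|^2\le\mathbb E_t\langle e,\xi_t\rangle^2\le2\|g_t\|^2.\tag{1}$$

### 2.2 Stationary methods and oracle complexity

**Definition 2.3.** A *stationary method* is a recursion
$$y_{t+1}=y_t-\sum_{s=0}^t\gamma_sG_{t-s},\tag{2}$$
whose real coefficients $\gamma_s$ may depend on $\mu$ and $\mathbb L$. It is *monotone* if $\gamma_0\ge\gamma_1\ge\dots\ge0$. It is a *three-sequence method* if
$$\gamma_s=\eta\mathbf 1_{s=0}+h(1-\vartheta)^s,\qquad \eta,h\ge0,\quad\vartheta\in[0,1].$$

**Definition 2.4.** For $T,A\ge1$, a method has *rate $(T,A)$* if, for all $f\in\mathcal F(\mu,\mathbb L)$, all $y_0$ and all $t$,
$$\mathbb E\|y_t-x^\star\|^2\le Ae^{-t/T}\|y_0-x^\star\|^2.\tag{3}$$

Each step costs one oracle call. Thus $O(T\log(AL\|y_0-x^\star\|^2/\epsilon))$ calls give an expected objective gap of at most $\epsilon$. We call $T$ the oracle factor and $A$ the prefactor.

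**Proposition 2.5.**

(a) Under Assumption 2.2, RS-NAG-SC is a three-sequence method with rate $(3d\sqrt{M_1/\mu},\,2\kappa)$.

(b) Let $P\in\mathbb R^{d\times r}$ be any random matrix satisfying the moment conditions of [1]:
$$\mathbb E[PP^\top]=I,\qquad\mathbb E[(PP^\top)^2]\preceq\omega I,\qquad\mathbb E[PP^\top\mathbb LPP^\top]\preceq\ell LI.$$
Then the oracle factor $\sqrt{\omega\ell r^2\kappa}$ proved in [1] is at least $d\sqrt{M_1/\mu}$.

The proof is in Appendix B. By the elementary part (b), the $\mathbb L$-aware sketches proposed as future work in [1] can improve that particular bound only by a constant. We therefore turn to the recursion itself.

## 3 Lower bounds for stationary methods

**Theorem 3.1.** Suppose Assumption 2.2 holds, $d\ge d_0$ and $\mathbb L\succeq6\mu I$. Let a stationary method have rate $(T,A)$, and suppose
$$J:=\lceil\log_2(Ad^3\kappa^3)\rceil\le d/4.$$
Then $T\ge cd$, and the following hold for every $k\in\{J,\dots,d\}$.

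(i) $T\ge cJ^{-3/4}d^{1/4}k^{1/2}\sqrt{\lambda_k/\mu}$.

(ii) If the method is monotone, then $T\ge cJ^{-3/4}d^{1/4}k^{3/4}\sqrt{\lambda_k/\mu}$.

(iii) If it is a three-sequence method, then $T\ge cJ^{-3/2}d^{1/2}k^{1/2}\sqrt{\lambda_k/\mu}$.

Let $\bar M_p$ be the power mean of the clipped eigenvalues $\bar\lambda_i=\min(\lambda_i,\lambda_J)$. Since $i\bar\lambda_i^p\le\max_{k\ge J}k\lambda_k^p$ and $\sum_{i\le d}1/i\le J$, the three bounds imply, respectively,
$$T\gtrsim\frac{d^{3/4}}{J^{5/4}}\sqrt{\frac{\bar M_1}\mu},\qquad T\gtrsim\frac d{J^{3/2}}\sqrt{\frac{\bar M_{2/3}}\mu},\qquad T\gtrsim\frac d{J^2}\sqrt{\frac{\bar M_1}\mu}.\tag{4}$$
Also $\bar M_p\ge(\lambda_J/\lambda_1)M_p$, so clipping is harmless when $\lambda_1/\lambda_J$ is polylogarithmic.

**The hard objective.** Write $y=(x,w,v)\in\mathbb R^J\times\mathbb R^{d-J-1}\times\mathbb R$, where $x$ holds the coordinates along the top $J$ eigenvectors. Put $m=2\mu$, $\lambda=\lambda_k/3$ and $\bar x=J^{-1/2}\sum_ix^i$. For $0\le j\le J$, define
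$$f_j(y)=\frac\nu2\|x\|^2+\frac m2(\|w\|^2+v^2)-\chi\sqrt\nu\,\bar x\sqrt{\nu\bar x^2+m\|w\|^2}+\frac\lambda2\sum_{i=1}^j(x^i-\alpha_i)_+^2.\tag{5}$$
The parameters $\nu\in[m,\lambda]$, $\chi\in(0,1/6]$ and $\alpha_i>0$ are chosen from the coefficients of the method, before any sketch is drawn.

We call the terms of the last sum *walls*. Sketch noise spreads into the many coordinates of $w$, and the coupling term converts $\|w\|$ into a force pushing $x$ toward a wall. The collision produces a large gradient, whose sketch sends more noise into $w$. If the method is tuned too aggressively, each added wall doubles a weighted norm of the gradient sequence, and $J$ walls contradict (3). Appendix C gives the proof.

## 4 Fractional momentum for strongly convex problems (RS-FM)

Fix $p\in(2/3,4/5]$ and a number $M\ge M_p$. With a sufficiently small absolute constant $c_0$, set
$$\beta=\frac1p-1,\qquad\varepsilon=1-2\beta,\qquad\zeta=c_0\varepsilon^2,\qquad\delta=\frac{\zeta^2}d,\qquad b=\frac{\delta^{1+\beta}}M.$$
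Let $n$ be the least integer with $\delta(1+\zeta)^n\ge\zeta^{-4}$. Put $s_0=0$ and $a_0=\delta^{1-\beta}$. For $1\le j\le n$, put
$$s_j=\delta(1+\zeta)^j,\qquad a_j=\frac{\sin\pi\beta}\pi\int_{s_j/(1+\zeta)}^{s_j}\frac{(s-\delta)^{1-\beta}}s\,ds.$$
Define $H(B)=b\sum_{j=0}^na_j/(B+s_j)$, and let $\theta>0$ be the unique solution of $\theta=\mu H(\theta)$.

**Algorithm 1 (RS-FM).** Start from $y_0$ and buffers $v_{j,-1}=0$. For $t=0,1,\dots$:

1. Query $G_t=u_tu_t^\top\nabla f(y_t)$.
2. For $j=0,\dots,n$, set $v_{j,t}=\dfrac{v_{j,t-1}+G_t-\mu(y_t-y_0)}{1+\theta+s_j}$.
3. Set $y_{t+1}=y_0+\dfrac{y_t-y_0-b\sum_ja_jv_{j,t}}{1+\theta}$.

The buffers average past sketches on geometrically spaced time scales. The method needs only the scalars $\mu$ and $M$.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, RS-FM is a monotone stationary method with $O(\varepsilon^{-2}\log(d/\varepsilon))$ buffers. It has rate
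$$T=C\varepsilon^{-4}d\sqrt{M/\mu},\qquad A=C\varepsilon^{-16}d^3(M/\mu)^2.$$
In particular, for $d\ge8$, the choices $\varepsilon=1/\log d$ and $M=2M_{2/3}$ give
$$\#\mathrm{Oracle}=O\left(d\sqrt{\frac{M_{2/3}}\mu}\,\log^4d\;\log\frac{d\kappa L\|y_0-x^\star\|^2}\epsilon\right).$$

The proof is in Appendix D. This oracle factor matches the second bound in (4), up to logarithms and the clipping.

## 5 Examples: power-law spectra and quadratics

Proofs for this section are in Appendix E.

**Corollary 5.1.** Fix $a>0$ and let $\lambda_i=6\mu(d/i)^a$. Under Assumption 2.2, consider rates with $A\le d^{C_a}$, where $C_a$ is any sufficiently large constant. As $d\to\infty$, the best oracle factor is
$$\tilde\Theta(d+d^{1/2}\sqrt\kappa)\quad\text{over three-sequence methods},$$
$$\tilde\Theta(d+d^{1/4}\sqrt\kappa)\quad\text{over all stationary methods}.$$
Consequently, with polynomial prefactors, stationary methods cannot achieve $T=\tilde O(d\sqrt{M_p/\mu})$ on all spectra for any $p<2/3$. Three-sequence methods cannot do so for any $p<1$.

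Quadratics behave differently. The next result adapts the corner construction of [5].

**Proposition 5.2.** Suppose Assumption 2.2 holds and fix $p\in(1/2,1)$. Some stationary method satisfies (3) on all quadratics in $\mathcal F(\mu,\mathbb L)$, with
$$T=C_p\sum_i(\lambda_i/\mu)^p,\qquad A=C_p\kappa^2T^2.$$

For example, take $a=2$. NAG has oracle factor $d^2$, the best three-sequence method has $\tilde\Theta(d^{3/2})$, and the best stationary method has $\tilde\Theta(d^{5/4})$. On quadratics alone, every exponent greater than $1$ is attainable.

## 6 Conclusion

For constant coefficients and one-dimensional Haar or Gaussian sketches, the power-mean order in the oracle bound has threshold $1$ with three sequences and threshold $2/3$ with unlimited memory.

For signed coefficients and general spectra, Theorem 3.1(i) is weaker than (ii) by a factor $k^{1/4}$, and we have not closed this gap. We also leave open the effect of the $J$ largest eigenvalues, the sharp logarithmic factors, and the case $\mu=0$.

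## A Related work

**Long memory.** Several momentum buffers are combined in [7], and general stationary linear memory is analyzed on least squares in [6]. Fractional transfer functions and their finite-memory approximation were used to accelerate stochastic gradient descent by Yarotsky [5], whose method is the closest precursor of RS-FM. His analysis concerns quadratics and permits fractional orders up to $2$. In our notation the order is $1/p$, and the threshold for general objectives corresponds to order $3/2$. The non-quadratic results of [4] use cubic regularization and require a Lipschitz Hessian, which we do not assume.

**Multipliers.** Step 3 of Appendix D is a weighted, matrix-smooth instance of the Zames–Falb and Willems–Brockett inequalities [8, 9]. Such inequalities were applied to optimization algorithms in [10].

**Negative results for momentum.** Classical momentum can fail to accelerate stochastic least squares [12, 13]. Non-quadratic examples defeat the deterministic heavy-ball method [10, 11]. Those results concern specific recursions. Construction (5) uses the sketch noise itself and applies to every recursion (2).

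## B Proofs for Section 2

*Proof of Proposition 2.5.* (a) With $\eta=1/(L\ell)$ and $\theta=(\kappa\omega\ell)^{-1/2}$, RS-NAG-SC is
$$y_t=\frac{x_t+\theta z_t}{1+\theta},\qquad x_{t+1}=y_t-\eta G_t,\qquad z_{t+1}=(1-\theta)z_t+\theta y_t-\frac\theta\mu G_t.$$
The difference $e_t=z_t-y_t$ satisfies $e_0=0$ and
$$e_{t+1}=\frac{1-\theta}{1+\theta}e_t-\frac{\theta/\mu-\eta}{1+\theta}G_t,\qquad y_{t+1}=y_t-\eta G_t+\theta e_{t+1}.$$
For both sketches, the constants in [1, Table 2] give
$$\frac{L\ell}{\mu\omega}=\frac{\operatorname{tr}\mathbb L+2L}{(d+2)\mu}\ge1,\qquad L\omega\ell\le6d^2M_1.$$
The first inequality gives $\theta/\mu\ge\eta$, so this is a three-sequence method. The Lyapunov bound in [1, proof of Theorem 4.3] reads
$$\mathbb E\big[f(x_t)-f(x^\star)+\tfrac\mu2\|z_t-x^\star\|^2\big]\le2(1-\theta)^t\big(f(x_0)-f(x^\star)\big).$$
Since $y_t$ lies between $x_t$ and $z_t$, this gives (3) with $T=1/\theta$ and $A=2\kappa$.

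(b) For $W\succeq0$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb E\operatorname{tr}[(P^\top WP)^2]\ge(\operatorname{tr}W)^2/r$. The choice $W=I$ gives $\omega r\ge d$, as in [1]. The choice $W=\mathbb L$ gives $\ell Lr\ge\operatorname{tr}\mathbb L$. Multiply the two bounds. ∎

**Power series.** In the remaining appendices we translate so that $x^\star=0$. We identify a sequence $(h_t)$ with the formal series $\sum_th_tz^t$, and write
$$\|h\|_{1,q}=\sum_tq^t\|h_t\|,\qquad\|h\|_{2,q}^2=\sum_tq^{2t}\|h_t\|^2.$$
Let $K_0=0$ and $K_t=\gamma_0+\dots+\gamma_{t-1}$. Then (2) becomes $y=y_0/(1-z)-KG$. Put $S_a=K/(1+aK)$. In a coordinate where $g^i=ay^i$, we have
$$y^i=\frac{1-aS_a}{1-z}\,y_0^i-S_a\xi^i.\tag{6}$$

## C Proofs for Section 3

We work under the hypotheses of Theorem 3.1. We may assume $T\le d\kappa$, since otherwise all its conclusions hold.

### C.1 Constraints imposed by quadratics

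**Lemma C.1.**

(a) If $\mu\le a\le\lambda_k$, then $\|aS_a\|_{2,1}^2\le2/k$ and $a\sum_{t\le k/8}|K_t|\le1$.

(b) $mS_m(e^{-1/(20T)})\ge1/2$.

(c) If $\sigma>0$ and $mS_m(e^{-\sigma})\ge1/5$, then $\sigma\le25/d$.

*Proof.* (a) Take the quadratic with curvature $a$ in the first $k$ coordinates and $\mu$ in the others, and start from $y_0\ne0$. By (1), (6) and orthogonality of martingale increments,
$$\mathbb E\|g\|_{2,1}^2\ge\tfrac k2\|aS_a\|_{2,1}^2\,\mathbb E\|g\|_{2,1}^2.$$
The expectation is positive, and it is finite by (3). This proves the first claim. By Cauchy–Schwarz, the coefficients of $aS_a$ up to degree $k/8$ have absolute sum at most $1/2$. The second claim follows from $aK=\sum_{n\ge1}(aS_a)^n$.

(b) For $a\in[\mu,m]$, let $R_a=1/(1+aK)$. On the objective $\frac a2\|y\|^2$ we have $\mathbb Ey=R_ay_0/(1-z)$. By (3), $R_a$ is analytic in $|z|<e^{1/(2T)}$ and $R_a(1)=0$.

Set $\Phi=2-R_\mu=(1+mK)/(1+\mu K)$. For $x\ge0$ and $a=(m+x\mu)/(1+x)$,
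$$R_a(\Phi+x)=(1+x)R_\mu.$$
If $\Phi(z)=-x$, then $R_\mu(z)=0$ and hence $\Phi(z)=2$, a contradiction. So $\Phi$ omits $(-\infty,0]$, and $\operatorname{Re}\sqrt\Phi$ is a positive harmonic function.

Apply Harnack's inequality in the disk $|z-1|<1/(2T)$ at $q=e^{-1/(20T)}$. It gives $\Phi(q)\ge2(9/11)^2>4/3$. Therefore $mS_m(q)=2(1-1/\Phi(q))\ge1/2$.

(c) By (a) with $k=d$, we have $\frac1{25}\le\frac2d\sum_{t\ge1}e^{-2\sigma t}\le\frac1{d\sigma}$. ∎

Parts (b) and (c) already give $T\ge d/500$.

For a monotone method, $K(q)$ is finite and increasing on $(0,1)$, and (b) gives $mK(e^{-1/(20T)})\ge1$. Define $\sigma_0$ by $mK(e^{-\sigma_0})=1/4$, and put $\tau_0=\lfloor k/8\rfloor\asymp k$. The lemma and concavity of $t\mapsto K_t$ give
$$\frac1{20T}\le\sigma_0\le\frac{25}d,\qquad\tau_0K_{\tau_0}\le\frac2\lambda.\tag{7}$$

### C.2 Spreading of sketch noise

We use the following consequence of Lenglart's inequality [14]. Let $(N_l)$ be a square-integrable martingale in a Hilbert space, with $N_0=0$ and increments $\Delta_l$. Then
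$$\mathbb E\sup_l\|N_l\|^s\le3\,\mathbb E\Big(\sum_l\mathbb E_l\|\Delta_l\|^2\Big)^{s/2},\qquad s\in\{\tfrac12,1\}.\tag{8}$$

**Lemma C.2.** Let $0<q<1$, let $S$ be a scalar series with $\|S\|_{1,q}<\infty$, and let $\Pi$ be an orthogonal projection of rank $n$. Then
$$\mathbb E\|S\Pi\xi\|_{2,q}\le C\sqrt n\,\|S\|_{2,q}\,\mathbb E\|g\|_{2,q}.\tag{9}$$
If $n\ge d/2$, then also
$$\mathbb E\|S\Pi\xi\|_{1,q}\ge c\sqrt d\,\|S\|_{1,q}\,\mathbb E\|g\|_{2,q}.\tag{10}$$

*Proof.* For (9), apply (1) and (8) to the increments $z^lS\,\Pi\xi_l$ in the norm $\|\cdot\|_{2,q}$.

For (10), let $h_l$ be the coefficients of $S$ and fix $t$. For $l\le t$, set
$$\Delta_l=h_{t-l}\Pi\xi_l,\qquad v_l=h_{t-l}^2\|g_l\|^2,\qquad V_l=\sum_{i\le l}v_i.$$
Put $N_l=\sum_{i<l}\Delta_i$, so that $N_{t+1}=(S\Pi\xi)_t$.

By the Paley–Zygmund inequality, $\langle u_l,g_l\rangle^2\ge\|g_l\|^2/2$ with conditional probability at least $1/12$. By Chebyshev's inequality, $\|\Pi u_l\|^2\ge d/4$ with probability $1-O(1/d)$. So for $d\ge d_0$, the indicator $I_l$ of the event $\|\Pi\xi_l\|\ge\sqrt d\|g_l\|/4$ satisfies $\mathbb E_lI_l\ge1/20$. Telescoping gives
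$$\Big(\sum_lv_lI_l\Big)^{1/2}\ge\sum_l\frac{v_lI_l}{2\sqrt{V_l}}.$$
Since $v_l$ and $V_l$ are determined before $u_l$ is drawn, it follows that
$$\mathbb E\Big(\sum_l\|\Delta_l\|^2\Big)^{1/2}\ge c\sqrt d\,\mathbb E\sqrt{V_t}.$$

Next, $\sum_l\|\Delta_l\|^2=\|N_{t+1}\|^2-2\sum_l\langle N_l,\Delta_l\rangle$. Using (1), Cauchy–Schwarz and (8) twice,
$$\mathbb E\Big|\sum_l\langle N_l,\Delta_l\rangle\Big|^{1/2}\lesssim\Big(\mathbb E\sup_l\|N_l\|\Big)^{1/2}\big(\mathbb E\sqrt{V_t}\big)^{1/2}\lesssim d^{1/4}\,\mathbb E\sqrt{V_t}.$$
Thus $\mathbb E\|(S\Pi\xi)_t\|\ge c\sqrt d\,\mathbb E\sqrt{V_t}$ for $d\ge d_0$. Finally, Cauchy–Schwarz gives
$$q^t\sqrt{V_t}\ge\sum_{l\le t}q^{t-l}|h_{t-l}|\,\frac{q^{2l}\|g_l\|^2}{\|g\|_{2,q}}.$$
Summing over $t$ proves (10). ∎

Taking $S=1$ in (9) shows that, for every fixed unit vector $e$,
$$\mathbb E\|\langle e,G\rangle\|_{2,q}\lesssim\mathbb E\|g\|_{2,q}.\tag{11}$$

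### C.3 The collision inequality

**Proposition C.3.** Let $\nu\in[m,\lambda]$, $\sigma\ge1/(20T)$ and $q=e^{-\sigma}$. Let $\tau\ge1$ be an integer with $\sigma\tau\le4$. Assume one of the following.

- **(A)** $\nu=m$, $\sigma=1/(20T)$ and $\tau\le k/8$. In this case put $\Theta=\sqrt\tau/\lambda$.
- **(B)** The method is monotone and $\nu K(q)=1/4$. In this case put $\Theta=1/\lambda+\tau K_\tau$.

Then
$$\sqrt{md}\;\nu^{-3/2}\sigma^2\tau^{3/2}\le CJ^{3/2}\Theta.\tag{12}$$

*Proof.* In (5), choose $\chi=1/(6+6m\|S_m\|_{1,q})$. In both cases $S_m(q)\ge S_\nu(q)\ge1/(5\nu)$, by Lemma C.1(b) in case (A) and by direct substitution in case (B). Hence
$$S_\nu(q)\ge\frac1{5\nu},\qquad\chi\|S_m\|_{1,q}\ge\frac1{36\nu}.\tag{13}$$

**Step 1: the objectives are admissible.** The coupling term is $-\chi\Psi(Y)$, where $\Psi(Y)=Y_1\|Y\|$ and $Y=(\sqrt\nu\,\bar x,\sqrt m\,w)$. For $Y\ne0$ and $\hat Y=Y/\|Y\|$,
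$$\nabla\Psi=\|Y\|e_1+Y_1\hat Y,\qquad\nabla^2\Psi=e_1\hat Y^\top+\hat Ye_1^\top+\hat Y_1(I-\hat Y\hat Y^\top).$$
So $\nabla\Psi$ is $3$-Lipschitz. Since $\chi\le1/6$, the coupling changes the curvature of the first two terms of (5) by at most one half.

Consequently $f_j$ is $\mu$-strongly convex. Its curvature is bounded by the diagonal matrix with entries $\frac32\nu+\lambda\le\lambda_k$ on $x$ and $3\mu$ elsewhere. Thus $f_j\in\mathcal F(\mu,\mathbb L)$, with minimizer $0$.

The coupling exerts the same force $F$ on every $x^i$:
$$\partial_{x^i}f_j=\nu x^i-F+\lambda(x^i-\alpha_i)_+\mathbf 1_{i\le j},\qquad\|\nabla_wf_j-mw\|\le\chi m\|w\|,\tag{14}$$
$$\chi\sqrt{\nu m/J}\,\|w\|\le F\le\tfrac13\big(\nu|\bar x|+\sqrt{\nu m}\,\|w\|\big).\tag{15}$$
Run the method on $f_j$ from $y_0=(0,0,1)$, and set $\mathcal B_j=\mathbb E\|g\|_{2,q}$. Since $\|g_0\|=m$, (3) gives
$$m\le\mathcal B_j\le L\sqrt{2AT}.\tag{16}$$
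The bound (3) also justifies the infinite sums below. Let $\Pi$ be the projection onto the $w$-block.

**Step 2: the force satisfies $\mathbb E\|F\|_{2,q}\lesssim\mathcal B_j$.** In case (A), (15) gives $F_t\le\mu\|y_t\|\le\|g_t\|$.

In case (B), $\bar x=-K\langle e,G\rangle$ for a unit vector $e$. Since $\nu\|K\|_{1,q}=1/4$, (11) gives $\nu\,\mathbb E\|\bar x\|_{2,q}\lesssim\mathcal B_j$. Also $\|\nabla_wf_j\|\le2m\|w\|$ and $2mK(q)\le1/2$, so
$$\|w\|_{2,q}\le2\|K\Pi\xi\|_{2,q}.$$
As $K_t$ is nondecreasing and $\sigma\ge\sigma_0$, we have $q^tK_t\le\sigma_0K(e^{-\sigma_0})=\sigma_0/(4m)$. By (7),
$$\|K\|_{2,q}^2\le K(q)\sup_tq^tK_t\le\frac2{\nu md}.$$
Now (9) gives $\sqrt{\nu m}\,\mathbb E\|w\|_{2,q}\lesssim\mathcal B_j$, and (15) finishes the step.

**Step 3: noise moves a coordinate that has no wall.** Let $j<J$. From now on, $x_t$ denotes coordinate $j+1$ of the run on $f_j$. By (14), $w=-S_m(\Pi\xi+r)$ with $\|r_t\|\le\chi m\|w_t\|$. The choice of $\chi$ therefore gives
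$$\|S_m\Pi\xi\|_{1,q}\le2\|w\|_{1,q}.$$
Moreover $x=S_\nu(F-\xi^{j+1})$, and the noise has mean zero. Combining (10), (13) and (15),
$$\mathbb E\sum_tq^tx_t=S_\nu(q)\,\mathbb E\|F\|_{1,q}\ge c\,\nu^{-3/2}\sqrt{md/J}\;\mathcal B_j.\tag{17}$$

**Step 4: some level is crossed quickly.** Put $Q=q^\tau$ and $X_i=\max_{t\le i\tau}x_t$, so that $X_0=0$. For $\alpha\in[X_{i-1},X_i)$, define
$$Z(\alpha)=Q^i\min(\alpha-X_{i-1},\,X_i-\alpha).$$
Set $Z(\alpha)=0$ if there is no such $i$. We have $\sum_iQ^i(X_i-X_{i-1})=(1-Q)\sum_iQ^iX_i$. Cauchy–Schwarz and $\sigma\tau\le4$ then give
$$\int_0^\infty Z(\alpha)\frac{d\alpha}\alpha\ge\sum_iQ^i\frac{(X_i-X_{i-1})^2}{4X_i}\ge\frac{(1-Q)^2}4\sum_iQ^iX_i\ge c\sigma^2\tau\sum_tq^tx_t.$$

Since $Z(\alpha)\le\alpha$, the range $\alpha<2^{-J}$ contributes at most $2^{-J}$. The range $\alpha>2^J$ contributes at most $2^{-J}\sup_tx_t^2$, whose mean is at most $2AT2^{-J}$. Take expectations and average over the remaining range. By (17), some deterministic $\alpha>0$ satisfies
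$$\mathbb EZ(\alpha)\ge cJ^{-3/2}\sqrt{md}\,\nu^{-3/2}\sigma^2\tau\,\mathcal B_j-3AT2^{-J}.\tag{18}$$
Choose $\alpha_{j+1}=\alpha$.

**Step 5: a wall at this level produces large gradients.** We claim that
$$\mathbb EZ(\alpha)\le C\tau^{-1/2}\Theta\,(\mathcal B_j+\mathcal B_{j+1}).\tag{19}$$
Run the method on $f_{j+1}$ with the same sketches, and mark this run by primes. By (14),
$$\lambda\|(x'-\alpha)_+\|_{2,q}\le\|g'\|_{2,q}+\|F'\|_{2,q}.\tag{20}$$
By Step 2, the right side has mean $O(\mathcal B_{j+1})$.

Suppose $\alpha\in[X_{i-1},X_i)$, and let $t\in((i-1)\tau,i\tau]$ be the first time with $x_t>\alpha$. The two runs have the same query points through time $t$. In the rest of this step, $G$ and $G'$ denote coordinate $j+1$ of the sketched gradients.

In case (A), choose $l\in[t,i\tau]$ with $x_l=X_i$. Since $l-t<\tau\le k/8$, Lemma C.1(a) gives $q^l|x_l-x_l'|\le\lambda^{-1}\|G-G'\|_{2,q}$. Thus
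$$Z(\alpha)\le\|(x'-\alpha)_+\|_{2,q}+\lambda^{-1}\|G-G'\|_{2,q},$$
and (19) follows from (11) and (20).

In case (B), take $\tau\le s<2\tau$, and extend all sequences by zero to negative times. Since $x'_{t-s}\le X_{i-1}$ and $x_t'>\alpha$,
$$\alpha-X_{i-1}\le(x'_{t+s}-\alpha)_++|x'_{t+s}-2x'_t+x'_{t-s}|.\tag{21}$$
The second difference is coefficient $t+s$ of $-(1-z^s)^2KG'$. By monotonicity, the coefficients of $(1-z^s)K$ are nonnegative and unimodal, with maximum $K_s$. Hence those of $(1-z^s)^2K$ have modulus at most $K_s$ and absolute sum at most $2sK_s$. As $K_s\le2K_\tau$,
$$\|(1-z^s)^2K\|_{2,q}\le4\sqrt\tau K_\tau.$$
Multiply (21) by $q^{t+s}\ge e^{-8}Q^i$ and average over $s$. This gives
$$Z(\alpha)\lesssim\tau^{-1/2}\|(x'-\alpha)_+\|_{2,q}+\sqrt\tau K_\tau\|G'\|_{2,q},$$
and (19) again follows from (11) and (20).

**Step 6: amplification.** Suppose (12) fails for a sufficiently large $C$. Then (18), (19) and $\Theta\ge1/\lambda$ give
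$$\mathcal B_j+\mathcal B_{j+1}\ge4\mathcal B_j-C'\lambda\sqrt\tau\,AT2^{-J}.$$
We have $\tau\le80T$, $T\le d\kappa$ and $2^J\ge Ad^3\kappa^3$. So the last term is at most $\mu$ for $d\ge d_0$. Hence $\mathcal B_{j+1}\ge2\mathcal B_j$ for every $j<J$, and $\mathcal B_J\ge2^Jm$. This contradicts (16). ∎

### C.4 Proof of Theorem 3.1

(i) Use case (A) with $\tau=\tau_0$. Lemma C.1(b) and (c) ensure $\sigma\tau\le4$. Inequality (12) becomes $\sqrt d\,k\lambda\lesssim J^{3/2}mT^2$.

(ii) Use case (B) with $\nu=m$, $\sigma=\sigma_0$ and $\tau=\tau_0$. By (7), $\Theta\le3/\lambda$. Hence $\sqrt d\,k^{3/2}\lambda\lesssim J^{3/2}mT^2$.

(iii) For a three-sequence method, $t\ge1$ and $0<s\le2$,
$$K_t\asymp\eta+h\min(t,1/\vartheta),\qquad K(e^{-s})\asymp\frac1s\Big(\eta+\frac h{s+\vartheta}\Big).$$
Put $P=k\lambda$, $\sigma=\sigma_0+\vartheta$ and $\Gamma=h/\sigma$. The definition of $\sigma_0$ and (7) give
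$$\sigma_0\asymp m(\eta+\Gamma),\qquad\eta\lesssim1/P,\qquad\Gamma\min(k\sigma,1)\lesssim1/P.$$
It suffices to prove $\sigma_0^2\lesssim J^3m/(dP)$. Let $C_1$ be a large absolute constant.

If $\Gamma P\le C_1$, then $\sigma_0\lesssim m/P$. Multiplying by $\sigma_0\le25/d$ proves the claim.

If $\Gamma P>C_1$, then $\eta\le\Gamma$ and $k\sigma\lesssim1/(\Gamma P)$. Set $\nu=1/(4K(e^{-\sigma}))\ge m$ and $\tau=\lceil1/(hP)\rceil$. Then
$$\nu\asymp\frac\sigma\Gamma\lesssim\frac\lambda{(\Gamma P)^2},\qquad\tau\asymp\frac1{hP}\gtrsim k,\qquad\sigma\tau\asymp\frac1{\Gamma P}.$$
For large $C_1$ we therefore have $\nu\le\lambda$ and $\sigma\tau\le4$, so case (B) applies. Since $K_\tau\le\eta+h\tau\lesssim1/P$, we have $\Theta\lesssim\tau/P$. Squaring (12) gives $md\,\Gamma^2P\lesssim J^3$. The claim follows from $\sigma_0\asymp m\Gamma$. ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* Put
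$$\rho^2=1+\theta,\qquad B=\rho^2-z,\qquad D=B+\delta,\qquad S=zH(B)/B.$$
Eliminating the buffers gives $K=S/(1-\mu S)$, so the method is stationary. With $\tilde g=g-\mu y$,
$$y=Ry_0-S(\tilde g+\xi),\qquad R=\frac{1-\mu S}{1-z}.\tag{22}$$
The choice of $\theta$ gives $\mu S(1)=1$, so $R$ is analytic on $|z|\le\rho$. Write $\oint$ for the average over $z=\rho e^{i\phi}$, $|\phi|\le\pi$. The constants in the estimates below do not depend on $c_0$ once it is small enough.

**Step 1: estimates for $H$.** The Stieltjes formula $D^{-\beta}=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{s^{-\beta}}{D+s}\,ds$ gives, for $\operatorname{Re}B>0$,
$$Y:=\frac{D^{1-\beta}-\delta^{1-\beta}}B=\frac{\sin\pi\beta}\pi\int_\delta^\infty\frac{(s-\delta)^{1-\beta}}{s(B+s)}\,ds.$$
Also $Y=(1-\beta)\int_0^1(\delta+tB)^{-\beta}dt$. Since $|\delta+tB|\ge t|D|$, we have $|Y|\le|D|^{-\beta}$.

The sum $Y_n=\sum_{j\ge1}a_j/(B+s_j)$ is obtained from the first integral for $Y$ by rounding $s$ upward in the factor $1/(B+s)$ and dropping $s>s_n$. Recall that $\beta\in[1/4,1/2)$. Rounding costs at most
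$$\zeta\int_\delta^\infty\frac{s^{-\beta}}{|B+s|}\,ds\lesssim\zeta|D|^{-\beta},$$
and the tail costs at most $4\zeta$. Thus, for $|D|\le3$,
$$H=b\Big(\frac{\delta^{1-\beta}}B+Y_n\Big),\qquad|Y_n-Y|\le C\zeta|D|^{-\beta}.\tag{23}$$

Let $\theta_0=\delta\sqrt{\mu/M}\le\delta$. For real $B>0$ we have $0\le Y_n\le Y\le\delta^{-\beta}$. The equation for $\theta$ then gives $\theta_0^2\le\theta^2\le\theta_0^2+\theta\theta_0$, so $\theta_0\le\theta\le2\theta_0$.

On the circle, $\operatorname{Re}B\ge\theta/2$, $|B|\asymp\theta+|\phi|$, $|B|\le4|1-z|$ and $|D|\le3$. Therefore
$$|\mu S|\lesssim\frac\theta{|B|}\lesssim1,\qquad\oint|\mu S|^2\lesssim\theta,\qquad|BR|\lesssim1.\tag{24}$$
The choice of $b$ also gives
$$\sum_i(b\lambda_i)^p\le d\delta=\zeta^2.\tag{25}$$

**Step 2: positivity on the circle.** Define $Z_i=B(S+1/\lambda_i)D^{-\beta}$ and $W_i=\operatorname{Re}Z_i$. We claim that
$$W_i\gtrsim b\delta^\varepsilon\operatorname{Re}\frac1B+\varepsilon^2b|D|^{-2\beta}+\mathbf 1_{|B|\ge\delta}\frac{|D|^{1-\beta}}{\lambda_i}.\tag{26}$$
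Since $z=\rho^2-B$, (23) gives
$$Z_i=\rho^2b\frac{D^\varepsilon}B+\frac{BD^{-\beta}}{\lambda_i}+O\big(\zeta b|D|^{-2\beta}+b|D|^\varepsilon\big).$$
For the first term, use
$$\frac{D^\varepsilon}B=\frac{\delta^\varepsilon}B+\varepsilon\int_0^1(\delta+tB)^{-2\beta}dt.$$
The integrand has real part at least $\cos(\pi\beta)|D|^{-2\beta}\ge\varepsilon|D|^{-2\beta}$. This is where $p>2/3$ is needed.

For the second term, $\arg D$ lies between $0$ and $\arg B$, so $\operatorname{Re}(BD^{-\beta})\ge0$. If $|B|\ge\delta$, then $|\arg D|\ge|\arg B|/2$. In that case $|\arg(BD^{-\beta})|\le7\pi/16$, so $\operatorname{Re}(BD^{-\beta})\gtrsim|D|^{1-\beta}$.

It remains to absorb the errors. If $|D|\le\zeta$, then $b|D|^\varepsilon\le\zeta b|D|^{-2\beta}$. If $|D|>\zeta$, then $|B|\ge\delta$, and $b\lambda_i\le\zeta^2$ gives $b|D|^\varepsilon\le\zeta|D|^{1-\beta}/\lambda_i$. Since $\zeta=c_0\varepsilon^2$, this proves (26) for small $c_0$.

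**Step 3: an inequality from convexity.** Fix a horizon $N$. Let $r$ be the series $D^\beta\tilde g$ truncated after degree $N$, and let $w=y-\mathbb L^{-1}\tilde g$. We claim that
$$\langle r,Bw\rangle_\rho:=\sum_{t=0}^N\rho^{2t}\langle r_t,(Bw)_t\rangle\ge0.\tag{27}$$

The function $\varphi=f-f(0)-\frac\mu2\|\cdot\|^2$ is convex and $\mathbb L$-smooth. By [2, Theorem 2.1.5] and a linear change of variables,
$$\varphi(y_l)\ge\varphi(y_t)+\langle\tilde g_t,y_l-y_t\rangle+\tfrac12(\tilde g_l-\tilde g_t)^\top\mathbb L^{-1}(\tilde g_l-\tilde g_t).$$
Set $\psi_t=\varphi(y_t)-\frac12\tilde g_t^\top\mathbb L^{-1}\tilde g_t$. This inequality, also applied with either point replaced by $0$, gives
$$\langle\tilde g_t,w_t-w_l\rangle\ge\psi_t-\psi_l,\qquad\langle\tilde g_t,w_t\rangle\ge\psi_t\ge0.\tag{28}$$

The coefficients $\pi_l$ of $D^\beta$ satisfy $\pi_0>0$ and $\pi_1\le\pi_2\le\dots\le0$. Put $\pi_l=0$ for $l<0$. The sum in (27) equals $\sum_{t,l\le N}\Omega_{tl}\langle\tilde g_t,w_l\rangle$, where
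$$\Omega_{tl}=\rho^{2l+2}\big(\pi_{l-t}-\pi_{l+1-t}\mathbf 1_{l<N}\big).$$
This matrix has three properties.

- Its off-diagonal entries are nonpositive.
- Row $t$ has sum at least $\theta\rho^{2t}\sum_{l\ge0}\pi_l\rho^{2l}=\theta\rho^{2t}\delta^\beta>0$.
- Column $l<N$ has sum $-\rho^{2l+2}\pi_{l+1}\ge0$, and column $N$ has sum $\rho^{2N+2}\sum_{l\le N}\pi_l>0$.

By (28), the first two properties bound the sum in (27) below by $\sum_{t,l}\Omega_{tl}\psi_l$. The third makes this nonnegative.

**Step 4: the noise term.** Truncate $\xi$ after degree $N$, and put
$$\mathcal G^2=\mathbb E\sum_{t\le N}\rho^{2t}\|g_t\|^2,\qquad\tilde{\mathcal G}^2=\mathbb E\sum_{t\le N}\rho^{2t}\|\tilde g_t\|^2,\qquad\mathcal X=\mathbb E\sum_i\oint W_i|r^i|^2.$$
These are finite because $N$ is finite. The series $D^{-\beta}r$ agrees with $\tilde g$ through degree $N$. Parseval's identity, (22), (26) and (27) therefore give
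$$c\varepsilon^2b\,\tilde{\mathcal G}^2\le\mathcal X\le\mathbb E\langle r,BRy_0\rangle_\rho-\mathbb E\langle r,BS\xi\rangle_\rho.\tag{29}$$

In the last term we may replace $BS$ by the following function on the circle:
$$\Lambda=2\rho^2b\delta^{1-\beta}\operatorname{Re}\frac1B+zbY_n.$$
Indeed, $\Lambda-BS=b\delta^{1-\beta}(1+\rho^2/\bar B)$ contains only nonpositive powers of $z$. It pairs $r_t$ only with $\xi_l$ for $l\ge t$, and these products have mean zero.

We have $\oint\operatorname{Re}(1/B)=\rho^{-2}$, and the arc $|B|<\delta$ has length $O(\delta)$. Hence (26) gives
$$\oint\frac{|\Lambda|^2}{W_i}\lesssim\frac b{\varepsilon^2}\Big(\delta+\int_0^\pi\min\{1,b\lambda_i\phi^{-1/p}\}\,d\phi\Big)\lesssim\frac b{\varepsilon^2}\big(\delta+(b\lambda_i)^p\big).$$
By (25), the sum over $i$ is $O(b\zeta^2/\varepsilon^2)$. By (1), $\mathbb E|\xi^i(z)|^2\le2\mathcal G^2$ at every point of the circle. Apply Cauchy–Schwarz with weights $W_i$ in (29), and use (24):
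$$\sqrt{\mathcal X}\lesssim\frac{\|y_0\|}{\varepsilon\sqrt b}+\frac{\sqrt b\,\zeta}\varepsilon\mathcal G,\qquad\text{so}\qquad\tilde{\mathcal G}\lesssim\frac{\|y_0\|}{\varepsilon^2b}+c_0\mathcal G.$$

**Step 5: the rate.** From $g=\tilde g+\mu y$, (22) and (24),
$$\mathcal G\lesssim\tilde{\mathcal G}+\frac\mu\theta\|y_0\|+\sqrt{d\theta}\,\mathcal G.$$
Here $d\theta\le2\zeta^2$ and $\mu/\theta\le1/b$. For small $c_0$ we conclude that $\mathcal G\lesssim\|y_0\|/(\varepsilon^2b)$, uniformly in $N$. Since $\|g_N\|\ge\mu\|y_N\|$,
$$\mathbb E\|y_N\|^2\le C\varepsilon^{-4}(\mu b)^{-2}(1+\theta)^{-N}\|y_0\|^2.$$
Substituting $b$ and $\theta\ge\theta_0$ gives the stated $T$ and $A$. For $\varepsilon=1/\log d$, we have $M_p\le d^{\varepsilon/2}M_{2/3}\le2M_{2/3}$, which gives the oracle bound. The buffer count follows from the definition of $n$.

**Step 6: monotonicity.** We use the rational case of [15, Theorem 7.3]. A function is a nonempty finite sum $\sum_jh_j/(x+\vartheta_j)$, with $h_j>0$ and $\vartheta_j\ge0$, exactly when its reciprocal has the form
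$$\alpha_0+\alpha_1x+\sum_l\frac{\eta_lx}{x+r_l},\qquad\alpha_0\ge0,\quad\alpha_1,\eta_l,r_l>0.\tag{30}$$
Thus $1/H(B)$ has this form in the variable $B$, with $\alpha_0=0$ because $H$ has a pole at $0$. Put $x=1-z=B-\theta$. The series $\gamma=xK/z$ satisfies
$$\frac1\gamma=\mu+\frac{B/H(B)-\theta/H(\theta)}{B-\theta}=\mu+\alpha_1(x+2\theta)+\sum_l\eta_l\Big(1-\frac{r_l^2}{(\theta+r_l)(x+\theta+r_l)}\Big).$$
This again has the form (30). Hence $\gamma_s=\sum_jh_j(1+\vartheta_j)^{-s-1}$, which is nonnegative and nonincreasing in $s$. ∎

## E Proofs for Section 5

*Proof of Corollary 5.1.* Here $\kappa=6d^a$, $J=O(\log d)$ and $\lambda_J=LJ^{-a}$. Summing the eigenvalues gives $M_p/\mu=\tilde\Theta(1+\kappa d^{-1/p})$ for each fixed $p>0$.

The upper bounds follow from Proposition 2.5(a) and Theorem 4.1. The lower bounds follow from $T\ge cd$ and from Theorem 3.1(iii) and (i) with $k=J$.

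For the last assertions, take $a=2$. Then $d\sqrt{M_p/\mu}=\tilde\Theta(d+d^{2-1/(2p)})$. This is polynomially smaller than $d^{5/4}$ if $p<2/3$, and than $d^{3/2}$ if $p<1$. ∎

*Proof of Proposition 5.2.* Set $\theta=c_p/\sum_i(\lambda_i/\mu)^p$ with $c_p$ small, and let $\rho^2=1+\theta$ and $B=\rho^2-z$. Define the method by
$$\mu S_\mu=z(\theta/B)^{1/p},\qquad K=\frac{S_\mu}{1-\mu S_\mu}.$$
Work in an eigenbasis of the Hessian. Its $i$th largest eigenvalue $a$ lies in $[\mu,\lambda_i]$, and $S_a=S_\mu/(1+(a-\mu)S_\mu)$.

On $|z|\le\rho$ we have $|\mu S_\mu|\le C$. Wherever $a|S_\mu|\ge1/2$, we have $|B|\le Cc_p$, so
$$|\arg S_\mu|\le\frac\pi{2p}+Cc_p.$$
For small $c_p$ this is bounded away from $\pi$. Hence $|1+(a-\mu)S_\mu|\ge(1+a|S_\mu|)/C_p$ on the whole disk, with $C_p$ independent of $c_p$. It follows that $S_a$ is analytic there, $aS_a(1)=1$, and
$$|aS_a|\le C_p\min(1,a|S_\mu|),\qquad\oint|aS_a|^2\le C_p\theta(\lambda_i/\mu)^p.$$
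With $\mathcal G$ defined as in Appendix D, (1) and (6) give
$$\mathcal G^2\le C_pL^2\theta^{-2}\|y_0\|^2+2C_pc_p\,\mathcal G^2.$$
Choose $c_p\le1/(4C_p)$ and use $\|g_N\|\ge\mu\|y_N\|$. ∎
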